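\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bigO}{\mathcal O}
\newcommand{\K}{\mathcal K}
\newcommand{\tN}{{\tilde N}}
\newcommand{\cost}{\mathsf C_t}

\begin{document}
\title{On the cost of exact backward sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
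The FFBS and PaRIS smoothers draw independent indices from the backward kernel
of a bootstrap filter with $N$ particles. Dau and Chopin showed that, in linear
Gaussian models of dimension $d$, hybrid rejection sampling does so at a cost
of order at most $N(\log N)^{d/2}$ per time step. We determine how far this can
be improved by algorithms which access the transition density through
evaluations and simulations, and which must work for every positive continuous
density below a known bound. In linear Gaussian models, reproducing a given step
of PaRIS to total variation error $\delta\le1/72$ costs
$\Theta(N\min\{1/\delta,(\log N)^{d/2}\})$ calls, even if the forward pass may be
redesigned. At $\delta=0$ we find the leading constant, which hybrid rejection
attains once the filtering ancestor is counted as a draw. If no bound is known,
the cost is $\Theta(N\min\{1/\delta,N\})$. The rate $N/\delta$ is achieved by a
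new sampler whose whole output, over an infinite horizon, can be coupled to
agree with that of PaRIS with probability at least $1-\delta$. For exact FFBS in
the same models, the dimension of the unobservable subspace replaces $d$ in the
logarithmic factor. The lower bounds come from non-asymptotic inequalities that
do not use Gaussianity.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}

A particle filter approximates the filtering distributions of a state-space
model by $N$ weighted points. To approximate the smoothing distribution as well,
one links each particle at time $t$ to plausible predecessors at time $t-1$,
chosen with probability proportional to their weight times the transition
density. This operation, backward sampling, drives the off-line FFBS algorithm
\citep{GDW} and the on-line PaRIS algorithm \citep{OW}. The latter gives each
particle $\tN\ge2$ independent predecessors. Computing all the probabilities
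takes $N^2$ evaluations of the transition density per time step.

\subsection{State of the art}\label{sec:sota}

When an upper bound on the density is known, rejection sampling can be used
instead \citep{DGMO}, possibly with a limit on the number of trials
\citep{TLSS}. \citet{DC} analysed these methods on $\R^d$. They proved that pure
rejection gives PaRIS an infinite expected cost. Their hybrid sampler, which
computes all the probabilities after $N$ failed trials, has a superlinear and
subquadratic cost. In linear Gaussian models this cost is
$\bigO(N(\log N)^{d/2})$ \citep[Proposition~2, Theorems~3.1 and~3.2]{DC}. These
results concern particular algorithms, and they leave three questions open.

First, is the superlinear cost necessary? The same paper suggests two ways in
which it might be avoided. The filtering ancestor of a particle is already an
exact backward draw, obtained for free. Moreover, a coupling can produce a
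particle and two of its predecessors together, during the forward pass. A
convincing lower bound has to allow for both devices.

Second, what happens if a small error in law is tolerated? The MCMC smoother of
\citet{BG}, which \citet{DC} prove stable under strong mixing, has linear cost.
However, its draws are dependent, and it does not try to reproduce the law of
PaRIS.

Third, what is the right order for FFBS? \citet[Corollary~2]{DC} obtain the same
$(\log N)^{d/2}$ factor, in probability, and observe that it can be pessimistic.

\subsection{Structure and contribution}

Section~\ref{sec:frame} defines the competing algorithms. They may evaluate the
transition density and simulate from it anywhere, adaptively, and may build the
new particles in any way. Like the hybrid sampler, they have to work for all
positive continuous densities below the given bound. Their cost is measured on
one model only, to which they may be tailored.

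Section~\ref{sec:lower} gives two lower bounds, valid for every such density and
every configuration of particles. The first identifies the optimal number of
evaluations of an exact sampler to within $\tN$ per particle. The second applies
to approximate samplers. Section~\ref{sec:upper} constructs a sampler which needs
no bound on the density and whose error does not accumulate over time.

Section~\ref{sec:gauss} shows that the bounds match in linear Gaussian models;
see Table~\ref{tab}. This answers the first two questions. The same section
answers the third, and finds the best rejection sampler with a single proposal
when the Gaussian density is known in closed form. Proofs are in
Supplement~\ref{sec:proofs}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Prior knowledge & Exact & Total variation error $\delta\le 1/72$\\ \hline
Upper bound on the density & $\sim(\tN-1)N\Lambda_N$ &
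$\Theta(N\min\{1/\delta,(\log N)^{d/2}\})$\\ \hline
No upper bound & $\sim N^2$ & $\Theta(N\min\{1/\delta,N\})$\\ \hline
\end{tabular}
\medskip
\caption{Optimal expected number of calls for one step of PaRIS in a linear
Gaussian model (Theorem~\ref{thm:gauss}). The quantity $\Lambda_N$ is an explicit
multiple of $(\log N)^{d/2}$.}\label{tab}
\end{table}

\subsection{Related work}

Drawing from one fixed vector of unknown weights is a simpler problem. The
exponential race of Section~\ref{sec:row} is the discrete case of A$^*$ sampling
\citep{MTM}. Lower bounds on the probability that an exact sampler reads a given
weight appear in a recent preprint on weights known to lie in intervals
\citep{Round}. We therefore claim no novelty for Proposition~\ref{prop:row},
which we include with its proof because it supplies the benchmark for our
results. Its argument changes the density at a single point. Such a change does
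not affect the law of PaRIS, so the argument does not apply to samplers that
generate their own particles. Lower bounds in other sampling problems include
those of \citet{BP} for approximate rejection sampling and of \citet{BJL} for the
exact simulation of diffusions. We know of no earlier lower bound covering all
implementations of FFBS or PaRIS.

The sampler of Section~\ref{sec:upper} uses three known ideas: non-uniform
proposals for the index in particle rejection sampling \citep{Ku}, learning a
rejection constant from simulations \citep{CBD}, and retaining the ancestor when
no move is made \citep{BG,DC}. What we add is a way of combining them that has a
time-uniform guarantee and an optimal cost. \citet{KB} accelerate smoothing by
exploiting the geometry of a known kernel. Our lower bounds do not apply to
methods which rely on such knowledge.

\section{General structure of backward samplers}\label{sec:frame}

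\subsection{Notations}

We write $|B|$ for the Lebesgue measure of $B\subset\R^d$. The data are fixed and
enter the model through the potential functions $G_t$. The transition densities
are denoted by $m_t$, and the predictive density at time $t$ by $r_t$. For
$M<\infty$, let $\K_M$ be the set of continuous functions
$m:\R^d\times\R^d\to(0,M]$ such that $\int m(x,y)\,\dd y=1$ for all $x$. Put
$\K_\infty=\bigcup_{M<\infty}\K_M$.

\begin{assumption}\label{asp}
The initial distribution has a density on $\R^d$. For all $t$, we have
$m_t\in\K_\infty$ and $0<G_t\le1$.
\end{assumption}

Bounded potentials can always be rescaled to be at most $1$. We use the bootstrap
filter with multinomial resampling and $N\ge2$ particles $X_t^{1:N}$, whose
normalised weights are $W_t^{1:N}$. The \emph{skeleton} is the collection
$X_{0:T}^{1:N}$.

Most statements concern one time $t\ge1$. A \emph{cloud} consists of distinct
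points $x_{1:N}$ with positive weights $w_{1:N}$ summing to one. It stands for
$(X_{t-1}^{1:N},W_{t-1}^{1:N})$. Given a cloud and a transition density $m$, put
\[
m_i(y)=m(x_i,y),\qquad r^N(y)=\sum_i w_im_i(y),\qquad
\pi_i(y)=\frac{w_im_i(y)}{r^N(y)},\qquad w^*=\max_iw_i .
\]
For a set $I$ of indices, let $w(I)=\sum_{i\in I}w_i$ and
$r_{-I}=\sum_{i\notin I}w_im_i$. We shorten $r_{-\{i\}}$ to $r_{-i}$.

\subsection{Samplers and their cost}

Fix $\tN\ge2$. One step of PaRIS produces new particles $Y^n$ (standing for
$X_t^n$) and backward indices $J^{n,1:\tN}$. The $N$ tuples $(Y^n,J^{n,1:\tN})$ are
independent, with common law
\[
\Pi_m(\dd y,j_{1:\tN})=r^N(y)\prod_{k=1}^{\tN}\pi_{j_k}(y)\,\dd y .
\]
The PaRIS estimates are functions of these tuples.

\begin{defi}\label{def:sampler}
A \emph{call} is either an evaluation of $m(x,y)$ or an independent simulation
from $m(x,\cdot)$, at arguments chosen by the caller. A \emph{sampler} is a
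randomised algorithm which receives a cloud, makes almost surely finitely many
calls, and returns $N$ tuples. It is \emph{$\delta$-accurate on $\K_M$} if, for
every cloud and every $m\in\K_M$, the law of its output is within total variation
distance $\delta$ of $\Pi_m^{\otimes N}$. It is \emph{exact} if $\delta=0$.
\end{defi}

The sampler need not generate $Y^n$ before the indices. It may share work between
particles, discard simulations, or build maximal couplings out of calls. All other
computation is free. For a given model, we write $\cost(N,\delta,M)$ for the
infimum, over samplers that are $\delta$-accurate on $\K_M$, of the expected
number of calls when $m=m_t$ and the cloud is the output of the filter at time
$t-1$.

\subsection{A single backward distribution}\label{sec:row}

Suppose for now that $y$ is given and that $M<\infty$. If $E_{1:N}$ are
independent standard exponential variables, the index minimising
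$E_i/(w_im_i(y))$ has law $\pi(y)$. The \emph{exponential race} finds this index
by evaluating the $m_i(y)$ in increasing order of $E_i/w_i$. It stops before
index $i$ if $E_i/(w_iM)$ is at least the smallest ratio found so far. For
several draws at the same $y$, we run independent races and store the
evaluations. Define
\[
a_i(y)=\frac{r_{-i}(y)}{r_{-i}(y)+w_iM},\qquad
\kappa_K(y)=\sum_{i=1}^N\bigl\{1-a_i(y)^K\bigr\}.
\]

\begin{prop}\label{prop:row}
Fix a cloud and a point $y$. An algorithm which returns $K$ independent draws
from $\pi(y)$ for every $m\in\K_M$ evaluates $m(x_i,y)$ with probability at least
$1-a_i(y)^K$. The exponential race achieves equality for every $i$ and $m$, and so
makes $\kappa_K(y)$ evaluations on average.
\end{prop}

\section{Lower bounds}\label{sec:lower}

\subsection{Exact samplers}

A natural exact sampler runs the bootstrap filter, takes the ancestor as
$J^{n,1}$, and obtains the other $\tN-1$ indices from the race. Our first theorem
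says that no redesign of the forward pass can do appreciably better, however many
simulations it uses.

\begin{thm}\label{thm:exact}
Let $M<\infty$. For every cloud and every $m\in\K_M$, a sampler that is exact on
$\K_M$ makes on average at least
\begin{equation}\label{eq:exact}
N\int r^N(y)\,\kappa_{\tN-1}(y)\,\dd y-\tN N
\end{equation}
evaluations. The sampler just described makes on average
$N\int r^N\kappa_{\tN-1}$ evaluations and $N$ simulations. A sampler that is exact
on $\K_\infty$ makes on average at least $N(N-\tN)$ evaluations.
\end{thm}

To see why simulation does not help, raise $m_i$ to $M$ on a small set $B$. Tuples
that lie in $B$ and contain $i$ become more frequent, and simulating from $x_i$
does produce more points in $B$. But tuples that lie in $B$ and \emph{avoid} $i$
must become less frequent. A sampler about to return such a tuple has almost no
chance of having seen the change in its simulations, so it has to evaluate $m_i$
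on $B$. This second effect is absent when $\tN=1$, which is why the filter itself
needs no evaluations.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{asp} holds, and fix $t\ge1$ and
$M\in[\sup m_t,\infty)$. Then $\cost(N,0,M)/N\to\infty$. If moreover $r_t(y)$ lies
between two positive multiples of $(1+\|y\|)^{-d-\alpha}$ for some $\alpha>0$,
then $\cost(N,0,M)=\Theta(N^{1+d/(d+\alpha)})$.
\end{corollary}

Thus the superlinearity that \citet[Theorem~3.1]{DC} found for the hybrid sampler
is shared by all exact samplers. For instance, Cauchy tails in dimension one force
a cost of order $N^{3/2}$.

\subsection{Approximate samplers}

The proof of Theorem~\ref{thm:exact} lets $B$ shrink, and it gives nothing for
$\delta>0$. To handle that case, we take sets $B$ of predictive mass about
$\delta/N$ and raise a whole group of densities at once. The group is just heavy
enough to change the backward distribution on $B$ by a fixed amount. Discovering
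the change by simulation takes about $N/\delta$ calls. The alternative is to look
for it by evaluation, at every height of the predictive density.

\begin{thm}\label{thm:approx}
Let $M<\infty$ and $0\le\delta\le1/72$. Fix a cloud and $m\in\K_M$, and put
$V=M\,|\{y:r^N(y)\ge Mw^*\}|$. A sampler that is $\delta$-accurate on $\K_M$
makes on average at least
\[
N\min\Bigl\{\frac{2^{-18}}{\delta},\ \frac{V-66}{128}\Bigr\}
\]
calls, with the convention $1/0=\infty$.
\end{thm}

We have not tried to optimise the numerical constants.

\section{An efficient sampler}\label{sec:upper}

\subsection{Intuition and formulation}

Rejection sampling with the constant envelope $M$ has infinite expected cost
because a constant is not integrable. Suppose instead that
$m(x,y)\le2^lu(x)v(y)$, where $u$ and $v$ are positive and $v$ is integrable. If
index $i$ is proposed with probability proportional to $w_iu(x_i)$, the expected
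number of trials becomes $2^l\sum_iw_iu(x_i)\int v$. A generic choice is
\begin{equation}\label{eq:uv}
u(x)=(1+\|x\|)^{d+1},\qquad v(y)=(1+\|y\|)^{-d-1}.
\end{equation}

A sampler cannot take such an envelope for granted, but it can test it on
simulated pairs. Algorithm~\ref{algo} does this and raises the level $l$ whenever
the test fails. The level starts at $1$ and is carried over from one time step to
the next. We put
\[
R_i(y)=\frac{m_i(y)}{u(x_i)v(y)},\qquad
L_l=\bigl\lceil l(l+1)\tN N/\delta\bigr\rceil .
\]
A \emph{forward pair} $(A,Y)$ is obtained by drawing $A$ from the weights
$w_{1:N}$ and then $Y$ from $m_A$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Backward sampling with a tested envelope (one time step)}\label{algo}
\KwIn{Cloud; functions $u,v$; tolerance $\delta$; current level $l$}
\While{$L_l<N^2$}{
  \underline{Test}. Draw $L_l$ fresh independent forward pairs $(A,Y)$\;
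  \lIf{all of them satisfy $R_A(Y)\le2^l$}{leave the loop}
  $l\gets l+1$\;
}
\lIf{$L_l\ge N^2$}{sample directly from $\Pi_m^{\otimes N}$ and return}
\For{$n\gets1$ \KwTo $N$}{
  Draw a fresh forward pair $(J^{n,1},Y^n)$\;
  \eIf{$R_{J^{n,1}}(Y^n)>2^l$}{
    Set $J^{n,k}\gets J^{n,1}$ for $k=2,\dots,\tN$\;
  }{
    For $k=2,\dots,\tN$, obtain $J^{n,k}$ by rejection: propose $i$ with
    probability $\propto w_iu(x_i)$ and accept with probability
    $2^{-l}R_i(Y^n)\ind\{R_i(Y^n)\le2^l\}$\;
  }
}
\KwOut{Tuples $(Y^n,J^{n,1:\tN})_{n\le N}$; level $l$}
\end{algorithm}

The rejection step ends almost surely, since the ancestor itself can be accepted.

\subsection{Accuracy and cost}

\begin{thm}\label{thm:algo}
Consider a model with positive transition densities and potentials. Let $u,v$ be
any positive measurable functions and let $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] Algorithm~\ref{algo}, applied at times $t=1,2,\dots$, can be coupled
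with PaRIS so that, with probability at least $1-\delta$, the two produce the same
particles and backward indices at all times.
\item[(b)] If $m_t(x,y)\le2^{l^*}u(x)v(y)$ for all $t,x,y$ and some integer
$l^*\ge1$, then the expected number of calls at each step, given the past, is at
most
\[
2l^*\min(L_{l^*},N^2)+2N+2^{l^*}\tN N\sum_iw_iu(x_i)\int v(y)\,\dd y .
\]
\end{itemize}
\end{thm}

The algorithm does not need to know $l^*$, and part (a) holds even if no such
integer exists. The error does not grow with the horizon because a faulty
envelope is much more likely to be exposed by a test than to affect the output,
and each level is exposed at most once.

\section{Linear Gaussian models}\label{sec:gauss}

In this section $X_t\mid X_{t-1}\sim\mathcal N(F_XX_{t-1},C_X)$, the observation at
time $t$ has conditional law $\mathcal N(F_YX_t,C_Y)$, and $X_0$ is Gaussian. All
three covariance matrices are positive definite, so Assumption~\ref{asp} holds
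after rescaling the potentials. We fix $t\ge1$ and $M\in[\sup m_t,\infty)$.
Constants may depend on the model, the data, $t$, $T$, $M$ and $\tN$, but not on
$N$ or $\delta$.

\subsection{On-line smoothing}

Let $\Sigma_t$ be the covariance matrix of $r_t$, and put
\[
\Lambda_N=M\sqrt{\det\Sigma_t}\;\frac{(2\pi\log N)^{d/2}}{\Gamma(d/2+1)} .
\]

\begin{thm}\label{thm:gauss}
In a linear Gaussian model, as $N\to\infty$,
\[
\cost(N,0,M)\sim(\tN-1)N\Lambda_N,\qquad \cost(N,0,\infty)\sim N^2 .
\]
The first equivalent is attained by taking the ancestor as the first index and
drawing the others by hybrid rejection. Moreover, for $N$ large enough and
uniformly in $0\le\delta\le1/72$,
\[
\cost(N,\delta,M)=\Theta\bigl(N\min\{1/\delta,(\log N)^{d/2}\}\bigr),\qquad
\cost(N,\delta,\infty)=\Theta\bigl(N\min\{1/\delta,N\}\bigr).
\]
\end{thm}

To first order, then, the only saving available to an exact sampler is the one
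free draw provided by the ancestor.

\subsection{Off-line smoothing}

An \emph{off-line sampler} receives the whole output of the filter up to time $T$,
ancestors included, and may make calls to any of $m_1,\dots,m_T$. Given the
skeleton, the ancestors are independent and follow the backward distributions
\citep[Section~2.4]{DC}. We call the sampler \emph{exact on $\K_M$} if, when its
ancestors are drawn in this way, it returns $N$ independent FFBS index paths for
every skeleton of distinct points and all $m_1,\dots,m_T\in\K_M$. In particular, it
may reuse the ancestors in its paths. Let
\[
d_0=\dim\bigcap_{k=0}^{T-t}\operatorname{Ker}(F_YF_X^k)
\]
be the number of directions of $X_t$ which the observations from time $t$ onwards
do not see. \citet[Supplement~B.2]{DC} showed that pure rejection has infinite
expected cost if $d_0\ge1$. The same number gives the optimal exponent.

\begin{thm}\label{thm:ffbs}
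In a linear Gaussian model, fix $1\le t\le T$. FFBS with hybrid rejection
evaluates $m_t$ on average $\bigO(N(\log N)^{d_0/2})$ times. If $d_0\ge1$, there is
$c>0$ such that, for $N$ large enough, every off-line sampler that is exact on
$\K_M$ evaluates $m_t$ on average at least $cN(\log N)^{d_0/2}$ times.
\end{thm}

\subsection{Using the closed form of the density}

If the density is known to be Gaussian, the envelope of Section~\ref{sec:upper}
needs no test, and exact sampling has linear cost. We now find the best constant
for methods of this type. A \emph{single-proposal scheme} consists of a
probability vector $q_{1:N}$ and numbers $c_{1:N}$ such that
$\pi_i(Y^n)\le c_nq_i$ for all $i,n$. Both may depend on the cloud and on the new
particles. Its mean number of trials per draw is $\bar c=N^{-1}\sum_nc_n$. Let
$\rho_1,\dots,\rho_d\in[0,1)$ be the canonical correlations between $X_{t-1}$ and
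$X_t$ given the data up to time $t-1$, and put
\[
\Omega=\prod_{k=1}^d\sqrt{\frac{1+\rho_k}{1-\rho_k}} .
\]
Each factor is the exponential of Wyner's common information of a Gaussian pair
with correlation $\rho_k$ \citep{XLC}.

\begin{prop}\label{prop:single}
In a linear Gaussian model, every sequence of single-proposal schemes satisfies
$\bar c\ge\Omega-o_\P(1)$. There is an explicit envelope $m_t(x,y)\le u(x)v(y)$
whose scheme satisfies $\E[\bar c\mid\text{cloud}]\to\Omega$ in probability.
\end{prop}

\begin{example}
Consider the two-dimensional model of \citet[Section~5.1]{DC}, with $C_X$ the
identity, stationary Kalman covariances, $M=\sup m_t$ and $N=1000$. Then
$\Lambda_N\approx7.3$. Two hybrid draws should therefore cost about $15$
evaluations to leading order, and about $16$ were observed there. The canonical
correlations are approximately $0.31$ and $0.14$, so that $\Omega\approx1.6$.
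\end{example}

\section{Conclusion}

\subsection{Practical recommendations}

With the bootstrap filter and multinomial resampling, the ancestor should be used
as one of the PaRIS draws. If exactness is required and only an upper bound on the
density is known, Theorem~\ref{thm:gauss} supports hybrid rejection for the other
draws. If the form of the density is known, it is worth looking for an integrable
envelope first. Algorithm~\ref{algo} is meant for the case where one can guess an
envelope but cannot prove it.

\subsection{Further directions}

Our lower bounds concern the law of the output. They do not bound the mean squared
error of smoothers, such as the MCMC one, which target a different law. They also
use the absence of any known modulus of continuity, and the optimal cost over a
H\"older class remains to be determined. Finally, we have not treated approximate
FFBS, guided filters or other resampling schemes.

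\appendix
\renewcommand{\appendixname}{Supplement}

\section{Proofs}\label{sec:proofs}

\subsection{Perturbing the transition density}

We write $\P_m$ for the law of a run with transition density $m$. The first lemma
lets us use discontinuous perturbations, although samplers only have to work for
continuous densities.

\begin{lem}\label{lem:lusin}
Fix a cloud, $M<\infty$, $m\in\K_M$, and an algorithm that halts $\P_m$-almost
surely. Let $g_1,\dots,g_N$ be Borel probability densities with values in $(0,M]$.
Let $\mathcal E_g$ be the event that, for every $i$, no evaluation is made at a
pair $(x_i,y)$ with $g_i(y)\ne m_i(y)$, and no simulation from $x_i$ returns a
point $y$ with $g_i(y)<m_i(y)$. For every finite measure $\nu$ on $\R^d$ and every
$\varepsilon>0$, there is $m'\in\K_M$ such that
\[
\nu\{y:m'(x_i,y)\ne g_i(y)\text{ for some }i\}\le\varepsilon
\quad\text{and}\quad
\P_m(H\cap\mathcal E_g)\le\P_{m'}(H)+\varepsilon
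\]
for every event $H$ determined by the output.
\end{lem}

\begin{proof}
Each call involves a pair $(x,y)$, where $y$ is the returned point in the case of
a simulation. Choose $k$ so that, under $\P_m$, more than $k$ calls are made with
probability at most $\varepsilon/3$. Let $\nu'$ be the sum of $\nu$ and the mean
counting measure of the points $y$ in the first $k$ calls. By Lusin's theorem,
there is a non-empty compact set $F$, with $\nu'(F^c)\le\varepsilon/3$, to which
every $g_i$ restricts continuously.

Extend $g_i|_F$ to a continuous function on $\R^d$ with values in $[\min_Fg_i,M]$,
and multiply it by $\exp\{-\lambda\operatorname{dist}(y,F)\}$. The integral of the
product is continuous in $\lambda>0$. It tends to infinity as $\lambda\to0$, and to
$\int_Fg_i<1$ as $\lambda\to\infty$. Some $\lambda$ thus gives a continuous
probability density $g_i'$, with values in $(0,M]$, equal to $g_i$ on $F$. Put
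\[
m'(x,y)=m(x,y)+\sum_i\chi_i(x)\{g_i'(y)-m(x,y)\},
\]
where the $\chi_i:\R^d\to[0,1]$ are continuous, have disjoint supports and satisfy
$\chi_i(x_i)=1$. Then $m'\in\K_M$ and the first claim holds. Take the supports so
small that, with $\P_m$-probability at least $1-\varepsilon/3$, no call has $x$ in
$\bigcup_i(\operatorname{supp}\chi_i\setminus\{x_i\})$.

Couple the runs with $m$ and $m'$ by using the same internal randomness and by
keeping each point simulated under $m$ with probability $\min(1,m'/m)$. On
$\mathcal E_g$, and outside three events of probability at most $\varepsilon/3$
each, the two runs are identical.
\end{proof}

For a sampler run with $m$, a set of indices $I$ and a Borel set $B$, let $e(I,B)$
be the expected number of evaluations at pairs $(x_i,y)$ with $i\in I$ and
$y\in B$. Let $\tau$ be the total number of calls, and $\tau_I$ the number made at
points $x_i$ with $i\in I$. Let $H_{B,I}$ be the event that some returned tuple has
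$Y^n\in B$ and none of its indices in $I$.

\begin{lem}\label{lem:raise}
If the sampler is $\delta$-accurate on $\K_M$ and $M|B|\le1/2$, then
\begin{multline*}
\P_m(H_{B,I})\le N\int_B\frac{r_{-I}^{\tN}}{(r_{-I}+Mw(I))^{\tN-1}}\,\dd y
+\delta+e(I,B)\\
+\E_m\bigl[\ind_{H_{B,I}}\min(1,2M|B|\,\tau_I)\bigr].
\end{multline*}
\end{lem}

\begin{proof}
For $i\in I$, we raise $m_i$ to $M$ on $B$ and take the extra mass from a random
set. Put $\beta_i=\int_Bm_i$ and
\[
\lambda_i=\frac{2(M|B|-\beta_i)}{1-\beta_i}\le2M|B|\le1 .
\]
Let $\Phi_i$ be the distribution function of the first coordinate under $m_i$
conditioned on $B^c$. It is continuous. Let $Z_i$ be the set of $y\notin B$ such
that $\Phi_i(y_1)$ lies, modulo $1$, in an arc of length $\lambda_i$ placed
uniformly at random, independently of the run. Then
$\int_{Z_i}m_i=2(M|B|-\beta_i)$ for every position of the arc, and each fixed $y$
belongs to $Z_i$ with probability at most $2M|B|$. Define $g_i=M$ on $B$,
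$g_i=m_i/2$ on $Z_i$, and $g_i=m_i$ elsewhere. This is a probability density. For
$i\notin I$, put $g_i=m_i$.

Fix the arcs, and let $\Pi_g$ be the law of a tuple built from the $g_i$. Apply
Lemma~\ref{lem:lusin} with $\nu(\dd y)=\sum_iw_ig_i(y)\,\dd y$. The densities of
$\Pi_{m'}$ and $\Pi_g$ agree on a set of $\Pi_g$-probability at least
$1-\varepsilon$, so these laws are within $\varepsilon$ in total variation. Letting
$\varepsilon\to0$ gives
\[
\P_m(H_{B,I}\cap\mathcal E_g)\le\Pi_g^{\otimes N}(H_{B,I})+\delta .
\]
On $B$ we have $\sum_iw_ig_i=r_{-I}+Mw(I)$, so a union bound over the tuples yields
the first term of the lemma.

If $\mathcal E_g$ fails, then for some $i\in I$, either $m_i$ is evaluated on $B$
or a call at $x_i$ involves a point of $Z_i$. The first possibility has
probability at most $e(I,B)$. Given the run, the second has probability at most
$\min(1,2M|B|\tau_I)$ over the arcs. Averaging over the arcs finishes the proof.
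\end{proof}

\subsection{Proof of Proposition~\ref{prop:row} (a single distribution)}

Let $\mathcal E$ be the event that $m(x_i,y)$ is not evaluated. Change $m_i$ at the
single point $y$ to a value $z\in(0,M]$, and call $\pi^z$ the resulting backward
distribution at $y$. A simulation returns $y$ with probability zero.
Lemma~\ref{lem:lusin}, with $\nu$ the Dirac mass at $y$, therefore gives
$\P_m(H\cap\mathcal E)\le(\pi^z)^{\otimes K}(H)$. If $H$ is the event that some draw
equals $i$, the right side tends to $0$ with $z$. If $H$ is the complement and
$z=M$, it equals $a_i(y)^K$. Hence $\P_m(\mathcal E)\le a_i(y)^K$.

The race evaluates $m_i(y)$ if and only if
$E_i/(w_iM)<E_j/(w_jm_j(y))$ for all $j$ that precede $i$ in its order. For the
indices that follow $i$, this inequality holds automatically. The probability of
evaluation is thus that of an exponential variable of rate $w_iM$ being smaller
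than an independent one of rate $r_{-i}(y)$, namely $1-a_i(y)$. The $K$ races are
independent, and the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:exact} (exact samplers)}

Fix $i$, and split a cube $D$ into cubes $B$ of volume $\varepsilon\le1/(2M)$. Put
$p_B=\int_Br^N(1-\pi_i)^{\tN}\le M\varepsilon$. By exactness,
\[
\P_m(H_{B,\{i\}})=1-(1-p_B)^N\ge Np_B-N^2p_B^2 .
\]
Sum Lemma~\ref{lem:raise} over $B$, with $I=\{i\}$ and $\delta=0$. At most $N$ of
the events $H_{B,\{i\}}$ can occur together, and $\sum_Bp_B^2\le M\varepsilon$.
Therefore
\[
e(\{i\},D)\ge N\int_D\bigl\{r^N(1-\pi_i)^{\tN}-r_{-i}\,a_i^{\tN-1}\bigr\}\dd y
-N^2M\varepsilon-N\E_m[\min(1,2M\varepsilon\tau)] .
\]
Since $\tau$ is almost surely finite, the last two terms vanish as
$\varepsilon\to0$. The integrand is at least $r^N(1-a_i^{\tN-1}-\tN\pi_i)$. Letting
$D$ increase to $\R^d$ and summing over $i$ gives \eqref{eq:exact}.

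In a forward pair $(A,Y)$, the law of $A$ given $Y$ is $\pi(Y)$. The sampler based
on the ancestor and the race is thus exact, and Proposition~\ref{prop:row} gives
its cost. For the last claim, let $M\to\infty$ in \eqref{eq:exact}, so that
$\kappa_{\tN-1}$ increases to $N$. \qed

\subsection{Proof of Theorem~\ref{thm:approx} (approximate samplers)}

Discarding indices, we may assume that $\tN=2$. We may also assume that $V>66$, and
that $\delta>0$, since an exact sampler is $\delta$-accurate for all $\delta$. Put
$\eta=24\delta\le1/3$ and $\mu=\eta/N$.

\emph{Cells.} For each power of two $s\in[w^*,1/64]$, cut out of
$\{Ms/2<r^N\le Ms\}$ as many disjoint Borel sets $B$ with $M|B|=\mu/s$ as possible.
We call them the cells of height $s$. As $s\ge w^*\ge1/N$, each cell satisfies
\[
M|B|\le\eta,\qquad p_B:=\int_Br^N\in[\mu/2,\mu].
\]
Let $V'=\sum_BM|B|$, the sum running over all cells. We have
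$M|\{r^N>M/64\}|\le64$, and the leftover pieces contribute at most
$\sum_s\mu/s\le2\eta$. Hence $V'\ge V-65>1$.

\emph{One cell.} Fix a cell $B$ of height $s$. Form groups of indices by adding
indices one at a time until the weight of the group reaches $7s$. Each group weighs
less than $8s$, so we can form $1/(8s)\ge8$ disjoint groups. For each such group
$I$, on $B$,
\[
\frac{r_{-I}^2}{r_{-I}+Mw(I)}\le\frac{r^N}{8}.
\]
Let $H_B$ be the event that some $Y^n$ lies in $B$. On $H_B$, the event $H_{B,I}$
holds for all groups except at most two, and so for at least three quarters of
them. Average Lemma~\ref{lem:raise} over the groups. Using $H_{B,I}\subset H_B$ and
the concavity of $\min(1,\cdot)$, we get
\begin{equation}\label{eq:cell}
\tfrac34\P_m(H_B)\le\tfrac18Np_B+\delta+8s\,e(B)+\E_m[\ind_{H_B}\xi],
\qquad \xi=\min(1,16\mu\tau),
\end{equation}
where $e(B)=e(\{1,\dots,N\},B)$.

Enlarge the probability space so that it carries independent points
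$\hat Y^{1:N}$ of density $r^N$, equal to $Y^{1:N}$ with probability at least
$1-\delta$. Let $\hat H_B$ be the event that one of them lies in $B$. Then
$\P(\hat H_B)\ge Np_B(1-\eta/2)\ge\frac56Np_B$. Replacing $H_B$ by $\hat H_B$ in
\eqref{eq:cell} costs at most $2\delta$, so
\[
8s\,e(B)+\E[\ind_{\hat H_B}\xi]\ge\tfrac12Np_B-3\delta\ge\frac\eta8 .
\]

\emph{Summing over cells.} Divide by $s$, note that $\eta/s=NM|B|$, and sum over
the cells. This gives
\[
8\E[\tau]+\E[S\xi]\ge\frac{NV'}8,\qquad S=\sum_{n=1}^Nf(\hat Y^n),
\]
where $f=1/s$ on the cells of height $s$ and $f=0$ elsewhere. We have $f\le N$ and
$\E[f(\hat Y^1)]\le V'$, so $\E[S^2]\le N^2V'^2+N^2V'\le2N^2V'^2$. Also
$\E[\xi^2]\le16\mu\E[\tau]$. By the Cauchy--Schwarz inequality,
\[
8\E[\tau]\ge NV'\Bigl(\frac18-\sqrt{32\mu\E[\tau]}\Bigr).
\]
If $32\mu\E[\tau]\le2^{-8}$, then $\E[\tau]\ge NV'/128$. Otherwise
$\E[\tau]>2^{-13}N/(24\delta)\ge2^{-18}N/\delta$. \qed

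\subsection{Proof of Theorem~\ref{thm:algo} (tested envelope)}

\emph{Part (a).} Condition on everything that precedes a test at level $l$. Let
$\epsilon$ be the probability that a forward pair has $R_A(Y)>2^l$, and put
$S_y=\{i:R_i(y)\le2^l\}$. If the test is passed, the returned tuples are
independent and identically distributed. At a tuple whose indices all lie in
$S_y$, their density is
\[
r^N(y)\,\pi_{j_1}(y)\prod_{k=2}^{\tN}\frac{\pi_{j_k}(y)}{\sum_{i\in S_y}\pi_i(y)},
\]
which is at least that of $\Pi_m$. The other tuples have $\Pi_m$-probability at
most $\tN\epsilon$. The output of the step is thus within $\tN N\epsilon$ of
$\Pi_m^{\otimes N}$. A step performed by direct sampling is exact.

As long as Algorithm~\ref{algo} and PaRIS agree, couple their next outputs
maximally, given the past and the tests. After a disagreement, let them run
independently. The PaRIS copy then has the correct law. For a test with $L=L_l$
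pairs, the conditional probability that it is passed and that the ensuing step
produces the first disagreement is at most
\[
\tN N\epsilon(1-\epsilon)^L\le\frac{\tN N}{L}\bigl\{1-(1-\epsilon)^L\bigr\}.
\]
The term in braces is the conditional probability that the test fails. Sum over all
tests at all times and take expectations. Since at most one test fails at each
level, the probability of ever disagreeing is at most
\[
\sum_{l\ge1}\frac{\tN N}{L_l}\le\sum_{l\ge1}\frac{\delta}{l(l+1)}=\delta .
\]

\emph{Part (b).} The level never exceeds $l^*$. Each level visited during a step
leads to either a test or a direct step, and both use at most
$2\min(L_{l^*},N^2)$ calls. The $N$ final forward pairs use $2N$ calls. Put
$r_S(y)=\sum_{i\in S_y}w_im_i(y)$ and $\bar u=\sum_iw_iu(x_i)$. On the event that
rejection sampling is started, $Y^n$ has sub-probability density $r_S$. Each trial
at $y$ succeeds with probability $r_S(y)/(2^l\bar u\,v(y))$. The expected number of
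trials per index is therefore at most $2^l\bar u\int v$. \qed

\subsection{Estimates for the filter and proof of Corollary~\ref{cor}}

Let $\bar G_s=N^{-1}\sum_nG_s(X_s^n)$ and $Z_s^N=\bar G_0\cdots\bar G_s\le1$. Put
$\gamma_s^N(f)=Z_s^N\sum_nW_s^nf(X_s^n)$. As is well known, its expectation
$\gamma_s(f)$ is the filtering expectation of $f$ multiplied by the normalising
constant $Z_s=\gamma_s(1)$. From now on, the cloud is that of the filter at time
$t-1$, and we write $r=r_t$ and $Z=Z_{t-1}$.

\begin{lem}\label{lem:filter}
Under Assumption~\ref{asp}, $\operatorname{Var}\gamma_s^N(f)\le(s+1)\gamma_s(f)/N$
whenever $0\le f\le1$. Consequently, for fixed $s$ and $t$, there is a constant $C$
such that, for all $N$, all Borel sets $B$ and all $y$,
\begin{gather}
\P(Z_s^N<Z_s/2)\le C/N,\qquad \E\int_Br^N\le2\int_Br+C/N,\label{eq:f1}\\
\P\bigl(r^N(y)/w^*<NZr(y)/2\bigr)\le\frac{C}{Nr(y)}.\label{eq:f2}
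\end{gather}
\end{lem}

\begin{proof}
Given the past, $N\gamma_s^N(f)$ is a sum of $N$ independent variables with values
in $[0,1]$. Its conditional mean is $N\gamma_{s-1}^N(f')$, where
$f'(x)=\int m_s(x,y)G_s(y)f(y)\,\dd y\in[0,1]$, and its conditional variance is at
most this mean. Since $\gamma_{s-1}(f')=\gamma_s(f)$, the variance bound follows by
induction.

The first inequality of \eqref{eq:f1} is Chebyshev's. For the second, use
$\E[Z_{t-1}^N\int_Br^N]=Z\int_Br$ on the event $Z_{t-1}^N\ge Z/2$. Finally,
$Nw^*\le1/\bar G_{t-1}\le1/Z_{t-1}^N$, so that
$r^N(y)/w^*\ge N\gamma_{t-1}^N(m_t(\cdot,y))$. The last variable has mean $NZr(y)$
and variance at most $t\,(\sup m_t)\,NZr(y)$, which gives \eqref{eq:f2}.
\end{proof}

The denominator of $1-a_i=w_iM/(r_{-i}+w_iM)$ lies between $r^N$ and $r^N+Mw^*$.
Together with $Ka^{K-1}(1-a)\le1-a^K\le K(1-a)$, this yields
\[
KM\bigl(1-Mw^*/r^N\bigr)_+^K\le r^N\kappa_K\le\min(Nr^N,KM).
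\]
Put $D(b)=\{y:r(y)\ge b/N\}$. By \eqref{eq:f2}, for a constant $C$ independent of
$b$ and $N$,
\begin{equation}\label{eq:point}
\E[r^N(y)\kappa_K(y)]\ge KM(1-C/b),\qquad y\in D(b).
\end{equation}
Using \eqref{eq:f1} for the upper bound, we obtain
\begin{equation}\label{eq:sandwich}
KM(1-C/b)\,|D(b)|\le\E\int r^N\kappa_K\le KM\,|D(1)|+2N\int_{D(1)^c}r+C .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:exact},
\begin{equation}\label{eq:costexact}
\cost(N,0,M)=N\,\E\int r^N\kappa_{\tN-1}+\bigO(N).
\end{equation}
Take $b=2C$ in \eqref{eq:sandwich}. Since $r>0$ everywhere, $|D(b)|\to\infty$. Under
the tail condition, $|D(b)|$, $|D(1)|$ and $N\int_{D(1)^c}r$ are all of order
$N^{d/(d+\alpha)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss} (on-line complexity)}

\emph{Exact samplers.} The sets $D(b)$ are ellipsoids. Their volume and the tail of
the $\chi^2_d$ distribution give
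\begin{equation}\label{eq:ell}
M|D(1)|\sim M|D(\log N)|\sim\Lambda_N,\qquad
N\int_{D(1)^c}r=\bigO\bigl((\log N)^{d/2-1}\bigr).
\end{equation}
The equivalent of $\cost(N,0,M)$ follows from \eqref{eq:costexact} and from
\eqref{eq:sandwich} with $b=\log N$. That of $\cost(N,0,\infty)$ follows from
Theorem~\ref{thm:exact} and direct sampling.

Put $z(y)=Nr^N(y)/M$. A hybrid draw at $y$ makes on average at most
$N\min(1,1/z)+Ne^{-z}$ evaluations. Its expected cost is therefore at most
\[
M\int\E\bigl[\min(z,1)+ze^{-z}\bigr]\dd y .
\]
Since $w^*\ge1/N$, \eqref{eq:f2} shows that $z\to\infty$ in probability, uniformly
on $D(\log N)$. This set thus contributes $(1+o(1))\Lambda_N$. On its complement we
use $ze^{-z}\le\min(z,1)$, and \eqref{eq:f1} and \eqref{eq:ell} bound the
contribution by $o(\Lambda_N)$.

\emph{Lower bounds for general $\delta$.} By \eqref{eq:f2}, Fubini's theorem and
Markov's inequality, with probability tending to one we have $r^N\ge Mw^*$ on at
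least half of $D(\log N)$. On this event $V\ge\Lambda_N/3$ for large $N$. Applying
Theorem~\ref{thm:approx} given the cloud yields the lower bound on
$\cost(N,\delta,M)$.

A sampler that is $\delta$-accurate on $\K_\infty$ is so on $\K_{M_N}$, where
$M_N=NZ(\sup r)/4$. This class contains $m_t$ for large $N$. By \eqref{eq:f2} again,
with probability tending to one we have $r^N\ge M_Nw^*$ on at least half of the
fixed set $\{r\ge(\sup r)/2\}$. The corresponding $V$ is then at least a positive
multiple of $N$, and Theorem~\ref{thm:approx} yields the lower bound on
$\cost(N,\delta,\infty)$.

\emph{Upper bounds.} Exact samplers give the rates $N(\log N)^{d/2}$ and $N^2$. For
the rate $N/\delta$, use one step of Algorithm~\ref{algo}, started at level $1$,
with the functions \eqref{eq:uv}. It is $\delta$-accurate on $\K_\infty$, by the
proof of Theorem~\ref{thm:algo}(a). The inequality
$1+\|y\|\le(1+\|F_Xx\|)(1+\|y-F_Xx\|)$ shows that $m_t/(uv)$ is bounded, so part (b)
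applies.

It remains to bound $\E[\bar u]$ uniformly in $N$. Each $\|x_i\|$ is at most a
constant multiple of one plus the largest norm of the $tN$ standard Gaussian
vectors used by the filter. Hence $\E[\max_iu(x_i)^2]=\bigO(N)$. By \eqref{eq:f1},
\[
\E[\bar u]\le\frac{2\gamma_{t-1}(u)}{Z}
+\Bigl\{\E\bigl[\max_iu(x_i)^2\bigr]\,\P(Z_{t-1}^N<Z/2)\Bigr\}^{1/2}=\bigO(1).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ffbs} (off-line complexity)}

Given the skeleton, let $\omega_n$ be the probability that an FFBS path visits
index $n$ at time $t$. The number $K_n$ of paths that do so is binomial with
parameters $N$ and $\omega_n$. For a fixed skeleton, $\omega_n$ does not depend on
$m_t$.

\emph{A bound for a fixed skeleton.} In this step all probabilities are conditional
on the skeleton. Fix $i$ and $n$, and put $y=X_t^n$. Let $\mathcal E$ be the event
that $m_t(x_i,y)$ is not evaluated. Let $\mathcal A$ be the event that some returned
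path uses index $i$ at time $t-1$ and index $n$ at time $t$.

Raise $m_i(y)$ to $M$. This changes the law of one ancestor only, and it multiplies
the probability of each array of ancestors by at least
\[
\theta=\frac{r^N(y)}{r_{-i}(y)+w_iM}\ge a_i(y).
\]
Apply Lemma~\ref{lem:lusin} with $\nu$ the counting measure on $X_t^{1:N}$, treating
the ancestors, with their original law, as internal randomness. Passing to the new
law of the ancestors costs a factor of at most $1/\theta$. Exactness for the
perturbed density then gives
\[
\P(\mathcal E\cap\mathcal A^c\cap\{K_n\ge2\})
\le\theta^{-1}\E\bigl[a_i(y)^{K_n}\ind\{K_n\ge2\}\bigr]\le a_i(y)\,\P(K_n\ge2).
\]
Hence $\P(\mathcal E^c)\ge(1-a_i(y))\P(K_n\ge2)-\P(\mathcal A)$. The paths use at
most $N$ pairs $(i,n)$. Summing, the expected number of evaluations of $m_t$ is at
least
\begin{equation}\label{eq:ffbs}
\sum_{n=1}^N\kappa_1(X_t^n)\,\P(K_n\ge2\mid X_{0:T}^{1:N})-N .
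\end{equation}

\emph{The smoothing weight of one particle.} Define $h_T=G_T$ and
$h_s(x)=G_s(x)\int m_{s+1}(x,y)h_{s+1}(y)\,\dd y$, so that $h_s\le1$. Let
$\mathcal D_s$ be the set of descendants at time $s\ge t$ of particle $1$ at time
$t$, and put
\[
U_s=\bar G_t\cdots\bar G_{s-1}\sum_{n\in\mathcal D_s}h_s(X_s^n).
\]
Given the filter up to time $s$, the variable $U_{s+1}$ is a sum of independent
terms in $[0,1]$ with total mean $U_s$. Thus $(U_s)$ is a martingale started at
$h_t(X_t^1)$, and each increment has conditional variance at most $U_s$. Moreover,
\[
\bar U:=\E[U_T\mid X_{0:T}^{1:N}]=\bar G_t\cdots\bar G_T\,N\omega_1 ,
\]
because, given the skeleton, the ancestral line of an index drawn from $W_T^{1:N}$
is an FFBS path. With Jensen's inequality, we obtain
\begin{equation}\label{eq:U}
Z_T^NN\omega_1\le\bar U\le N\omega_1,\qquad
\E[\bar U\mid X_{0:t}^{1:N}]=h_t(X_t^1),\qquad
\E[\bar U^2\mid X_{0:t}^{1:N}]\le T+1 .
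\end{equation}

Given $X_t=y$, the observations at times $t,\dots,T$ are jointly Gaussian, with means
$F_YF_X^ky$ and a positive definite covariance matrix that does not depend on $y$.
Therefore $h_t(y)$ is proportional to $\exp\{-\|Q(y-y_0)\|^2\}$, for some point
$y_0$ and some matrix $Q$ whose kernel has dimension $d_0$.

\emph{Lower bound.} Let $\mathcal T=\{y:h_t(y)\ge(\sup h_t)/2\}$. By \eqref{eq:U} and
the Paley--Zygmund inequality, when $X_t^1\in\mathcal T$ we have
$N\omega_1\ge(\sup h_t)/4$ with conditional probability bounded away from zero.
There is thus $c_1>0$ such that
$\P(K_1\ge2\mid X_{0:t}^{1:N})\ge c_1\ind_{\mathcal T}(X_t^1)$. By exchangeability
and \eqref{eq:point}, for large $N$ the expectation of \eqref{eq:ffbs} is at least
\[
c_1N\int_{\mathcal T}\E[r^N\kappa_1]\,\dd y-N
\ge\tfrac12c_1MN\,|\mathcal T\cap D(\log N)|-N .
\]
The set $\mathcal T$ is a cylinder with $d_0$ unbounded directions, and $D(\log N)$
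contains a ball with fixed centre and radius of order $\sqrt{\log N}$. The volume
of their intersection is therefore at least a positive multiple of
$(\log N)^{d_0/2}$. This proves the lower bound when $d_0\ge1$.

\emph{Upper bound.} A hybrid draw at $y$ makes on average at most
$2\min(N,M/r^N(y))$ evaluations. The event $Z_T^N<Z_T/2$ has probability
$\bigO(1/N)$, so it contributes $\bigO(N)$ to the expected cost. By \eqref{eq:U} and
exchangeability, its complement contributes at most
\[
\frac{4N}{Z_T}\,\E\int h_t\min(Nr^N,M)
\le\frac{4N}{Z_T}\Bigl\{M\int_{\{r\ge N^{-2}\}}h_t+N\,\E\int_{\{r<N^{-2}\}}r^N\Bigr\}.
\]
The set $\{r\ge N^{-2}\}$ lies in a ball of radius $\bigO(\sqrt{\log N})$, so the
first integral is $\bigO((\log N)^{d_0/2})$. The second term in braces is
$\bigO(1)$, by \eqref{eq:f1} and $\int_{\{r<N^{-2}\}}r\le N^{-1}\int\sqrt r$. \qed

\subsection{Proof of Proposition~\ref{prop:single} (best single proposal)}

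The backward probabilities are unchanged by invertible affine transformations
applied separately to $x$ and $y$. We may thus assume that, given the data up to
time $t-1$, the coordinates of $(X_{t-1},X_t)$ form $d$ independent pairs of
standard normal variables with correlations $\rho_k$. Let $p(x,y)$ be their joint
density, $\phi$ the standard normal density on $\R^d$, and $f(x)=\sqrt{p(x,x)}$. A
Gaussian integral gives $(\int f)^2=\Omega$.

\emph{Upper bound.} The scalar identity
\[
\frac{x^2-2\rho xy+y^2}{1-\rho^2}=\frac{x^2+y^2}{1+\rho}+\frac{\rho(x-y)^2}{1-\rho^2}
\]
shows that $p(x,y)\le f(x)f(y)$. Hence $m_t(x,y)\le u(x)v(y)$ with $u=f/\phi$ and
$v=f$. Take $q_i=w_iu(x_i)/\bar u$ and $c_n=\bar u\,v(Y^n)/r^N(Y^n)$. Then
$\E[\bar c\mid\text{cloud}]=\bar u\int f$. Finally,
$\bar u=\gamma_{t-1}^N(u)/Z_{t-1}^N$ tends to $\int u\phi=\int f$ in probability.
Indeed, Lemma~\ref{lem:filter} handles $\min(u,k)$ for each $k$, and the remainder
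$\gamma_{t-1}^N((u-k)_+)$ has expectation $\gamma_{t-1}((u-k)_+)$, which vanishes as
$k\to\infty$.

\emph{Lower bound.} For a cube $B$, sum $\pi_i(Y^n)\le c_nq_i$ over the $i$ and $n$
such that $x_i\in B$ and $Y^n\in B$:
\[
\Bigl(\frac1N\sum_{n:Y^n\in B}c_n\Bigr)\Bigl(\sum_{i:x_i\in B}q_i\Bigr)
\ge\frac1N\sum_{n=1}^N\ind_B(Y^n)\sum_{i:x_i\in B}\pi_i(Y^n).
\]
Given the cloud, the right side is an average of $N$ independent variables in
$[0,1]$ with mean $\sum_iw_i\ind_B(x_i)\int_Bm_i$. By Lemma~\ref{lem:filter}, it
converges in probability to $\int_{B\times B}p$. For any finite family of disjoint
cubes, the Cauchy--Schwarz inequality now gives
\[
\bar c\ge\Bigl\{\sum_B\Bigl(\int_{B\times B}p\Bigr)^{1/2}\Bigr\}^2-o_\P(1).
\]
As the cubes form finer and finer partitions of a large cube $D$, the sum in braces
tends to $\int_Df$. Letting $D$ increase to $\R^d$ finishes the proof. \qed

\end{document}
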